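\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\eg}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\ri}{\mathrm i}

\begin{document}

\title{Finite sample inference for the mean of stationary Gaussian
functional time series and a reduction to one dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We compare a stationary Gaussian functional time series with the scalar
Gaussian series whose autocovariances are the traces of its autocovariance
operators. Every linear combination of inner products of the centered curves
is dominated by its scalar counterpart in the convex order. Beyond an explicit
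threshold, its tail probabilities are dominated as well. Whenever the threshold
condition holds, the worst case level of a quadratic test over all operators
with given traces is therefore exactly its level in one dimension. We apply this
to two independent Gaussian functional autoregressions of order one, with
arbitrary innovation covariances and a known bound $\rho<1$ on the norms of the
operators. For $\alpha\le 0.05$ and at least 12 curves per sample, a test of
equal means with Student critical values has size exactly $\alpha$. A second
test keeps the level in finite samples and asymptotically attains the best
possible worst case power, for separations at which that power is at least 51\%.
\end{abstract}

\section{Introduction}\label{s:I}

Curves recorded one after another are usually dependent, and inference on their
mean function has to allow for this. Horv\'ath, Kokoszka and Reeder (2013),
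henceforth HKR, proved a central limit theorem for the mean of such curves,
estimated the long--run covariance operator, and derived tests for the equality
of two mean functions. These tests are justified for a fixed process, as the
sample sizes increase. In the simulations of HKR, with Gaussian functional
autoregressions and samples of sizes 100 and 200, their nominal 5\% tests reject
a true hypothesis 6.6\% and 7.2\% of the time. A limit theorem does not say how
large this error can be for other processes. Simulation cannot settle the matter
either, because the nuisance parameter is a sequence of operators which need
not commute.

This paper solves the worst case problem for stationary Gaussian curves and a
large class of quadratic tests. There are two main results.
1)~Among all series with given traces of the autocovariance operators, the one
dimensional series is least favorable. This holds at every sample size at which
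an explicit inequality, involving only the one dimensional problem, is
satisfied.
2)~Among all functional autoregressions of order one with operator norm at most
$\rho<1$, the scalar autoregression with coefficient $\rho$ is least favorable
for a version of Student's test, at levels up to 5\% and with 12 or more curves.
This gives a two sample test of exactly known size. A variant of it is
asymptotically maximin. No eigenvalue or eigenfunction is estimated.

Later work on the mean of functional time series includes the block bootstrap of
Pilavakis, Paparoditis and Sapatinas (2019) and the self--normalized procedures
of Dette, Kokot and Volgushev (2020) and Zhang and Shao (2026). Its guarantees
are also asymptotic. For independent high dimensional data, statistics
normalized by a trace are calibrated by matching cumulants; see Wang (2026) and
the references there. A finite sample theory exists for scalar Gaussian data.
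Dufour (1990) constructs exact tests under autoregressive errors. M\"uller
(2014), P\"otscher and Preinerstorfer (2018) and Dou (2024) study size and power
over classes of spectral densities. Bakirov and Sz\'ekely (2006) and Ibragimov
and M\"uller (2016) treat independent observations with unequal variances. We
know of no such theory for dependent curves with unknown operators.

Our proofs draw on two sources. The first is the theorem of Nielsen and Kempe
(2001), extended by Hiroshima (2003), that the spectrum of a separable quantum
state is majorized by the spectrum of its partial trace. Positive block Toeplitz
matrices are separable, see Gurvits and Barnum (2002). Lemma~\ref{l:maj} is a
version of this majorization for indefinite forms. The second is the study of
tails of weighted chi--square sums through the mode of an auxiliary density, as
in Bock et al.\ (1987), Sz\'ekely and Bakirov (2003) and Hallman (2024).
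Studentization produces weights of both signs, and Lemma~\ref{l:mode} provides
the bound on the mode that is then needed.

The setting is fixed in Section~\ref{ss:tr}. Section~\ref{s:c} states the
comparison theorems, and Section~\ref{s:t} applies them to the two sample
problem. Section~\ref{s:e} contains examples which show the role of the
assumptions. Sections~\ref{s:pc} and~\ref{s:pt} contain the proofs.

\subsection{Trace autocovariances}\label{ss:tr}

Let $H=L^2[0,1]$, with inner product $\ip{\cdot}{\cdot}$ and an orthonormal basis
$e_1,e_2,\dots$. The letters $Z,Z_0,Z_1,\dots$ denote independent standard normal
variables. Throughout, we assume that
\begin{equation}\label{e:A}
\begin{gathered}
\{\eg_i\}\text{ and }\{\eg_i^*\}\text{ are independent of each other, and each is}\\
\text{a stationary, mean zero, Gaussian sequence in }H.
\end{gathered}
\end{equation}
The \emph{trace autocovariances} of the first sequence are
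\[
\kappa(k)=E\ip{\eg_0}{\eg_k},\qquad k\in\mathbb Z .
\]
An asterisk marks the corresponding objects for the second sequence. The function
$\kappa$ is even and nonnegative definite. It is thus the autocovariance function
of a real, stationary, mean zero Gaussian sequence $\{x_i\}$, which we call the
\emph{scalar counterpart} of $\{\eg_i\}$. We take $\{x_i\}$ and $\{x_i^*\}$ to be
independent.

If $\kappa$ is absolutely summable, we put $\tau=\sum_{k\in\mathbb Z}\kappa(k)$.
This is the case for the $L^2$--$m$--approximable sequences of H\"ormann and
Kokoszka (2010) and HKR, and $\tau$ is then the trace of the long--run covariance
operator. Indeed, their approximation $\eg_{m,m}$ of $\eg_m$ is independent of
$\eg_0$, so $\kappa(m)^2\le\kappa(0)E\|\eg_m-\eg_{m,m}\|^2$.

For $0\le\rho<1$, let $\cF_\rho$ be the class of stationary, mean zero, Gaussian
sequences in $H$ for which
\begin{equation}\label{e:F}
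\kappa(k)=\rho^{|k|}r(k),\qquad\text{with }r\text{ even and nonnegative definite}
\end{equation}
(and $0^0=1$). This class contains every Gaussian functional autoregression
\begin{equation}\label{e:far}
\eg_i=\Psi\eg_{i-1}+\xi_i,\qquad\|\Psi\|\le\rho,
\end{equation}
whatever the covariance operator of the iid innovations $\xi_i$; see Bosq (2000)
for this model. To verify this for $\rho>0$, recall the dilation theorem of
Sz.-Nagy (1953): there is an isometry $V$ of a larger Hilbert space such that
$\ip{u}{(\Psi/\rho)^ku}=\ip{u}{V^ku}$ for all $u\in H$ and $k\ge0$. Since
$\kappa(k)=E\ip{\eg_0}{\Psi^k\eg_0}$ for $k\ge0$, relation \eqref{e:F} holds with
$r(j-k)=E\ip{V^j\eg_0}{V^k\eg_0}$. The class is closed under sums of independent
sequences, so it also contains autoregressions observed with iid Gaussian errors.

\section{Comparison of functional and scalar time series}\label{s:c}

Fix $N$ and $M$, and put $L=N+M$. Let $\eta_1,\dots,\eta_L$ be the list
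$\eg_1,\dots,\eg_N,\eg_1^*,\dots,\eg_M^*$, and let $y_1,\dots,y_L$ be the list of
their scalar counterparts. For a real symmetric matrix $A=(a_{ij})$, define
\[
Q=\sum_{i,j=1}^La_{ij}\ip{\eta_i}{\eta_j},\qquad
Q^\circ=\sum_{i,j=1}^La_{ij}y_iy_j .
\]
The distribution of $Q$ depends on all the autocovariance operators. That of
$Q^\circ$ depends only on their traces.

\begin{Theorem}\label{t:cx}
If \eqref{e:A} holds, then $E\phi(Q)\le E\phi(Q^\circ)$ for every $A$ and every
convex function $\phi:\mathbb R\to\mathbb R$.
\end{Theorem}

The convex order does not by itself compare rejection probabilities. For a finite
real vector $\la$, let $p_1,p_2$ be the two largest of the numbers
$\max(\la_k,0)$, and let $q_1,q_2$ be the two largest of the numbers
$\max(-\la_k,0)$. Vectors are padded with zeros whenever necessary. Put
\begin{equation}\label{e:T}
T(\la)=\sum_k\la_k+2(p_1+p_2)+q_1+q_2 .
\end{equation}
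Let $\Sigma$ be the $L\times L$ matrix with entries
$E\ip{\eta_i}{\eta_j}=Ey_iy_j$, and let $\la^\circ$ be the vector of eigenvalues of
$\Sigma^{1/2}A\Sigma^{1/2}$. Then $Q^\circ$ is distributed as
$\sum_k\la_k^\circ Z_k^2$.

\begin{Theorem}\label{t:tail}
If \eqref{e:A} holds, then for every $A$,
\[
P(Q>x)\le P(Q^\circ>x)\qquad\text{for all }x\ge T(\la^\circ).
\]
\end{Theorem}

Both theorems are proven in Section~\ref{s:pc}. They become equalities for
$\eg_i=x_ie_1$ and $\eg_i^*=x_i^*e_1$. So for $x\ge T(\la^\circ)$, the number
$P(Q^\circ>x)$ is the exact maximum of $P(Q>x)$ over all sequences which satisfy
\eqref{e:A} and have trace autocovariances $\kappa$ and $\kappa^*$. No decay of
dependence is assumed, so long memory is allowed. There is no assumption on the
ranks of the operators or on the gaps between their eigenvalues.

A test which compares two quadratic forms rejects if $Q>0$, so the relevant
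condition is
\begin{equation}\label{e:C}
T(\la^\circ)\le0 .
\end{equation}
Suppose, for instance, that the scalar test is Student's test with $n\ge3$
degrees of freedom and squared critical value $c$. Then $\la^\circ$ is
proportional to $(1,-c/n,\dots,-c/n)$, and \eqref{e:C} reads $c(n-2)\ge3n$. By
\eqref{e:tab} below, this holds at all levels up to 5\%.

\section{Testing the equality of two mean functions}\label{s:t}

We observe
\[
X_i=\mu+\eg_i,\quad1\le i\le N,\qquad X_j^*=\mu^*+\eg_j^*,\quad1\le j\le M,
\]
and test $H_0:\mu=\mu^*$. The basic statistic of HKR is
\[
U=\frac{NM}{N+M}\|\bar X_N-\bar X_M^*\|^2 .
\]
The trace of their estimator of its long--run covariance operator is
$\hat d=(M\hat c+N\hat c^*)/(N+M)$, where
\[
\hat c=\frac1N\sum_{i,j=1}^NK\Big(\frac{|i-j|}h\Big)
\ip{X_i-\bar X_N}{X_j-\bar X_N},
\]
and $\hat c^*$ is computed from the second sample with a bandwidth $h^*$. The
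kernel $K$ is continuous, has compact support and satisfies $K(0)=1$. Let
$U^\circ$ and $\hat d^\circ$ be the same statistics computed from the scalar
counterparts.

\begin{Theorem}\label{t:hac}
Suppose \eqref{e:A} and $H_0$ hold, and let $\la^\circ$ correspond to
$Q=U-c\hat d$.

{\rm(i)} If \eqref{e:C} holds, then
$P(U>c\hat d)\le P(U^\circ>c\hat d^\circ)$, and this bound is attained.

{\rm(ii)} Suppose $c>3$, the sequences $\kappa,\kappa^*$ are absolutely summable,
and $\tau,\tau^*>0$. Let $h=h(N)\to\infty$ and $h/N\to0$, and likewise for $h^*$.
Then \eqref{e:C} holds whenever $\min(N,M)\ge N_0$, where $N_0$ depends only on
$c,\kappa,\kappa^*,K$ and the bandwidth sequences.
\end{Theorem}

Part (ii) covers the usual critical value $c=1.96^2$. Under \eqref{e:C}, a
critical value computed for the scalar Gaussian problem is thus valid for curves,
and it cannot be lowered without more information on the operators.

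We now turn to unknown $\kappa$ and $\kappa^*$. Without a restriction on the
dependence, the usual robust tests fail to control the size already for scalar
data, see Preinerstorfer and P\"otscher (2016). We assume that both error
sequences belong to $\cF_\rho$ for a known $\rho<1$. Let $t_n$ and $z$ be the
$1-\alpha/2$ quantiles of Student's distribution with $n$ degrees of freedom and
of the standard normal distribution.

Our first test uses the formulas of Prais and Winsten (1954), as if the data were
a scalar autoregression with coefficient $\rho$. Put $N_\rho=N(1-\rho)+2\rho$ and
\[
\hat\mu=\frac1{N_\rho}\Big\{X_1+X_N+(1-\rho)\sum_{i=2}^{N-1}X_i\Big\},\qquad
\hat\eg_i=X_i-\hat\mu,
\]
\[
\hat v=\frac{(1-\rho^2)\|\hat\eg_1\|^2+\sum_{i=2}^N\|\hat\eg_i-\rho\hat\eg_{i-1}\|^2}
{(N-1)(1-\rho)N_\rho}.
\]
Following Banerjee (1961), we give each sample its own critical value, and reject
if
\begin{equation}\label{e:test1}
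\|\hat\mu-\hat\mu^*\|^2>t_{N-1}^2\hat v+t_{M-1}^2\hat v^* .
\end{equation}

\begin{Theorem}\label{t:exact}
Let $0<\alpha\le0.05$ and $N,M\ge12$. Under \eqref{e:A} and $H_0$, the supremum of
the probability of \eqref{e:test1} over all pairs of error sequences in $\cF_\rho$
equals $\alpha$. So does the supremum over all pairs of Gaussian autoregressions
\eqref{e:far}.
\end{Theorem}

The test \eqref{e:test1} requires no choice other than $\rho$, but it loses power
if $\rho$ overstates the dependence. For iid curves, $N\hat v$ tends to
$\tau(1+\rho^2)/(1-\rho)^2$ instead of $\tau$. To remove this loss, we combine
prewhitening, as in Andrews and Monahan (1992), with low frequency cosine
transforms, as in M\"uller (2014). For $3\le n\le N-2$, define
\[
s_j(i)=\Big(\frac2{N-1}\Big)^{1/2}\cos\frac{\pi j(i-1/2)}{N-1},\qquad
W_j=\sum_{i=1}^{N-1}s_j(i)(X_{i+1}-\rho X_i),
\]
\[
\hat\tau=\frac1{n(1-\rho)^2}\sum_{j=1}^n\|W_j\|^2,\qquad
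\beta_N=1+\frac{2\rho}{N(1-\rho)} .
\]
Define $\hat\tau^*$ in the same way, with $3\le n^*\le M-2$. The second test
rejects if
\begin{equation}\label{e:test2}
\|\bar X_N-\bar X_M^*\|^2>
t_n^2\beta_N\frac{\hat\tau}N+t_{n^*}^2\beta_M\frac{\hat\tau^*}M .
\end{equation}
By the \emph{worst case power at separation} $\delta>0$ we mean the infimum of the
rejection probability over all independent pairs of error sequences in $\cF_\rho$
and all means with
\[
\|\mu-\mu^*\|^2\ge\delta^2\Big(\frac\tau N+\frac{\tau^*}M\Big)>0 .
\]

\begin{Theorem}\label{t:opt}
Let $0<\alpha\le0.05$, and suppose \eqref{e:A} holds with both error sequences in
$\cF_\rho$.

{\rm(i)} Under $H_0$, the probability of \eqref{e:test2} is at most $\alpha$, for
all $N,M,n,n^*$ as above.

{\rm(ii)} Every test which has level $\alpha$ over this class has worst case power
at most $P(|Z+\delta|>z)$ at separation $\delta$.

{\rm(iii)} Let $\delta\ge z+0.01$. If $n,n^*\to\infty$, $n/N\to0$ and $n^*/M\to0$,
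then the worst case power of \eqref{e:test2} at separation $\delta$ converges to
$P(|Z+\delta|>z)$.
\end{Theorem}

The condition on $\delta$ in (iii) holds whenever $P(|Z+\delta|>z)\ge0.51$. The
right hand sides of \eqref{e:test1} and \eqref{e:test2} do not depend on $\mu$ and
$\mu^*$. Their square roots are therefore radii of confidence balls for
$\mu-\mu^*$, with coverage at least $1-\alpha$ in finite samples.

\section{Examples and discussion}\label{s:e}

\subsection{The role of the assumptions}

\emph{Projections may be strongly dependent.} Let $\{Z_i,\,i\in\mathbb Z\}$ be iid
standard normal, and put $\eg_i=\sum_{j\ge1}2^{-j}Z_{i-j}e_j$. Every moving sum
$Z_{i-1}+\dots+Z_{i-m}$ is a linear functional of $\eg_i$, so some projections are
arbitrarily persistent. Yet $\kappa(k)=0$ for $k\ne0$, so the sequence belongs to
$\cF_0$, and our tests are valid with $\rho=0$. Theorem~\ref{t:tail} thus does not
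come from the validity of a scalar test for each projection.

\emph{Stationarity cannot be dropped.} Let $u_1,\dots,u_N$ be an orthonormal basis
of $\mathbb R^N$ with $u_1$ constant, and put
$\eg_i=Z_0u_1(i)e_1+Z_1\sum_{j=2}^Nu_j(i)e_j$. The matrix $(E\ip{\eg_i}{\eg_j})$ is
the identity, as it is for iid curves. However, $N\|\bar\eg\|^2=Z_0^2$ and
$(N-1)^{-1}\sum_i\|\eg_i-\bar\eg\|^2=Z_1^2$. Comparing their ratio with $t_{N-1}^2$
gives the level $(2/\pi)\arctan(1/t_{N-1})$. For $\alpha=0.05$ and large $N$, this
is about 30\%.

\emph{Condition \eqref{e:C} cannot be dropped.} Let $N\ge3$, $\omega=2\pi/N$, and
\[
\eg_i=2^{-1/2}(Z_3e_1+Z_4e_2)+(Z_1\cos\omega i+Z_2\sin\omega i)e_1 .
\]
The event $\|\bar\eg\|^2>cN^{-1}\sum_i\|\eg_i-\bar\eg\|^2$ has probability
$1-(1+1/c)^{-1}$. For the scalar counterpart the probability is
$1-(1+2/c)^{-1/2}$, which is smaller for every $c>0$. Here the denominator has two
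degrees of freedom, and the comparison fails at all levels.

\subsection{Conclusions}

The autoregressive operator in the simulations of HKR has norm $1/4$. For
$\rho=1/4$ and $N=100$, we get $\beta_N<1.007$. The 5\% level of \eqref{e:test2} is
then guaranteed for that operator, for all others of the same or smaller norm, and
for all innovation covariances.

The optimality in Theorem~\ref{t:opt} refers to the worst case. At a given
long--run covariance of rank greater than one, the ball is generally larger than
necessary. For iid Brownian bridges, the limiting critical value of $U$ in
\eqref{e:test2} is $1.96^2/6=0.640$, while the true 95\% quantile is $0.461$. The
radius is thus 18\% larger than it would be with a known covariance. Our results
do not cover critical values computed from estimated eigenvalues, and we make no
finite sample claim for non--Gaussian curves.

\section{Proofs of the results of Section~\ref{s:c}}\label{s:pc}

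We write $\la\prec\la'$ if, after padding with zeros, $\la$ is majorized by $\la'$.
Equivalently, $\la$ is the image of $\la'$ under a doubly stochastic matrix, or a
convex combination of permutations of $\la'$. We use standard facts on this order
from Marshall, Olkin and Arnold (2011). Put $Q_\la=\sum_k\la_kZ_k^2$.

\begin{Lemma}\label{l:maj}
Suppose \eqref{e:A} holds and the curves lie in the span of $e_1,\dots,e_d$. Write
$\eta_1,\dots,\eta_L$ as linear functions of a standard normal vector
$\zeta\in\mathbb R^m$, so that $Q=\zeta^TB\zeta$ with $B$ symmetric. Then the vector
$\la$ of eigenvalues of $B$ satisfies $\la\prec\la^\circ$.
\end{Lemma}

\begin{proof}
Identify the span with $\mathbb R^d$. By stationarity,
$E\eg_j\eg_k^T=\int e^{\ri(j-k)\omega}F(d\omega)$, where the values of the measure
$F$ are nonnegative definite Hermitian matrices. Such a matrix is bounded above by
its trace times the identity. Hence, for $h_j\in\mathbb R^d$ and
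$\hat h(\omega)=\sum_jh_je^{\ri j\omega}$,
\[
E\Big(\sum_j\ip{\eg_j}{h_j}\Big)^2=\int\hat h^TF(d\omega)\overline{\hat h}
\le\int\|\hat h\|^2\tr F(d\omega)=\sum_{j,k}\kappa(j-k)\ip{h_j}{h_k}.
\]
Adding the same inequality for the second sample and using independence, we obtain
\begin{equation}\label{e:R}
E\Big(\sum_{j=1}^L\ip{\eta_j}{h_j}\Big)^2\le\sum_{j,k=1}^L\Sigma_{jk}\ip{h_j}{h_k}.
\end{equation}

For $1\le a\le d$, write the vector $(\ip{\eta_j}{e_a})_{j\le L}$ as $R_a\zeta$. Then
$\sum_aR_aR_a^T=\Sigma$ and $B=\sum_aR_a^TAR_a$. The case $\Sigma=0$ is trivial.
Otherwise let $\Sigma=GG^T$, where $G$ has $r$ linearly independent columns. The
range of $R_a$ is contained in that of $G$, so $R_a=GK_a$ for an $r\times m$ matrix
$K_a$. We claim that
\begin{equation}\label{e:K}
\sum_aK_aK_a^T=I_r,\qquad\sum_aK_a^TK_a\le I_m .
\end{equation}
The first relation follows from $\sum_aR_aR_a^T=GG^T$. For the second, put
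$h^{(a)}=(\ip{h_j}{e_a})_{j\le L}$ and $u_a=G^Th^{(a)}$. The $u_a$ are arbitrary
vectors in $\mathbb R^r$, and \eqref{e:R} says that
$\|\sum_aK_a^Tu_a\|^2\le\sum_a\|u_a\|^2$. So the block matrix
$[K_1^T,\dots,K_d^T]$ is a contraction, which proves the claim.

Put $B^\circ=G^TAG$. It has the same nonzero eigenvalues as
$\Sigma^{1/2}A\Sigma^{1/2}$, and $B=\sum_aK_a^TB^\circ K_a$. Let $b_1,\dots,b_m$ and
$b_1^\circ,\dots,b_r^\circ$ be orthonormal eigenvectors of $B$ and $B^\circ$. Then
\[
\la_i=\sum_{j=1}^r\pi_{ij}\la_j^\circ,\qquad\text{where}\quad
\pi_{ij}=\sum_a\ip{b_j^\circ}{K_ab_i}^2 .
\]
By \eqref{e:K}, the column sums of $(\pi_{ij})$ equal one and the row sums are at
most one. Thus $m\ge r$, and the deficits of the rows add up to $m-r$. If $m>r$,
append $m-r$ equal columns which make up these deficits. The resulting matrix is
doubly stochastic and maps $(\la^\circ,0,\dots,0)$ to $\la$.
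\end{proof}

In the next two lemmas, a normal term $\epsilon Z_0$ with $\epsilon>0$ makes all
densities smooth, with bounded derivatives.

\begin{Lemma}\label{l:mode}
The density $f$ of $Q_\la+\epsilon Z_0$ satisfies $f'(x)\le0$ for all
$x\ge\sum_k\la_k+q_1+q_2$.
\end{Lemma}

\begin{proof}
Normal laws, gamma laws and their reflections are self--decomposable, and so are
their convolutions. Every self--decomposable law is unimodal (Yamazato, 1978). It
is therefore enough to show that $x_0\le\sum_k\la_k+q_1+q_2$ for every point $x_0$
at which $f$ is maximal.

Put $Y=Q_\la+\epsilon Z_0$, and let $f_k$ be the density of $Y+\la_k\chi_2^2$, with
an independent chi--square variable. Since $\chi_2^2$ is exponential with mean two,
\begin{equation}\label{e:exp}
f=f_k+2\la_kf_k',
\end{equation}
whatever the sign of $\la_k$. Multiplying the $\chi_1^2$ density by its argument
gives the $\chi_3^2$ density. Hence, for bounded $\psi$,
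\begin{equation}\label{e:sb}
E[Z_k^2\psi(Y)]=\int\psi f_k .
\end{equation}
Also $E[\epsilon Z_0\psi(Y)]=-\epsilon^2\int\psi f'$ for smooth $\psi$ of compact
support. Adding these relations gives
\[
xf(x)=\sum_k\la_kf_k(x)-\epsilon^2f'(x).
\]
Differentiating and using \eqref{e:exp}, we get
\[
f(x)+xf'(x)=\frac12\sum_k\{f(x)-f_k(x)\}-\epsilon^2f''(x).
\]
Put $w_k=1-f_k(x_0)/f(x_0)$. Since $f_k$ is an average of translates of $f$, we
have $0\le w_k\le1$. As $f'(x_0)=0$ and $f''(x_0)\le0$, the last two displays yield
\[
x_0=\sum_k\la_k-\sum_k\la_kw_k,\qquad\sum_kw_k\le2 .
\]
These constraints on the $w_k$ imply $-\sum_k\la_kw_k\le q_1+q_2$.
\end{proof}

\begin{Lemma}\label{l:schur}
If $\la\prec\la'$ and $x\ge T(\la')$, then $P(Q_\la>x)\le P(Q_{\la'}>x)$.
\end{Lemma}

\begin{proof}
The function $T$ is convex and symmetric. So the set
$\mathcal D=\{\gamma:T(\gamma)\le x\}$ is convex and symmetric, and it contains
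$\la'$ and $\la$. Put $p(\gamma)=P(Q_\gamma+\epsilon Z_0>x)$. Fix
$\gamma\in\mathcal D$ and $i\ne j$. Let $f_i$ and $f_j$ be as in the previous proof,
with $\gamma$ in place of $\la$. Let $\tilde f$ be the density of
$Q_{\tilde\gamma}+\epsilon Z_0$, where
$\tilde\gamma=(\gamma,\gamma_i,\gamma_i,\gamma_j,\gamma_j)$.

Let $\varphi_\epsilon$ be the density of $\epsilon Z_0$. By the argument for
\eqref{e:sb}, we have
$\partial p/\partial\gamma_i=E[Z_i^2\varphi_\epsilon(x-Q_\gamma)]=f_i(x)$. As in
\eqref{e:exp}, $f_i=\tilde f+2\gamma_j\tilde f'$ and
$f_j=\tilde f+2\gamma_i\tilde f'$. Therefore
\begin{equation}\label{e:so}
(\gamma_i-\gamma_j)\Big(\frac{\partial p}{\partial\gamma_i}
-\frac{\partial p}{\partial\gamma_j}\Big)=-2(\gamma_i-\gamma_j)^2\tilde f'(x).
\end{equation}
The bound in Lemma~\ref{l:mode} is the sum of all entries, after the two most
negative ones have been deleted. Appending a negative entry cannot increase this
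bound, and appending a positive entry increases it by that entry. So the bound for
$\tilde\gamma$ is at most $T(\gamma)\le x$, and \eqref{e:so} is nonnegative.

By the Schur--Ostrowski criterion, $p$ is Schur convex on $\mathcal D$, and hence
$p(\la)\le p(\la')$. Now let $\epsilon\to0$. If $\la'\ne0$, then $Q_{\la'}$ has no
atoms, and the claim follows. If $\la'=0$, then $\la=0$.
\end{proof}

\begin{proof}[{\sc Proof of Theorems \ref{t:cx} and \ref{t:tail}}]
Suppose first that the curves lie in the span of $e_1,\dots,e_d$. By
Lemma~\ref{l:maj}, $Q$ is distributed as $Q_\la$ with $\la\prec\la^\circ$.
Theorem~\ref{t:tail} then follows from Lemma~\ref{l:schur}. Moreover, $Q_\la$ is a
convex combination of variables distributed as $Q^\circ$, so Theorem~\ref{t:cx}
follows from Jensen's inequality.

In general, put
\begin{equation}\label{e:approx}
\eg_i^{(d)}=\sum_{a<d}\ip{\eg_i}{e_a}e_a+x_i^{(d)}e_d ,
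\end{equation}
where $\{x_i^{(d)}\}$ is an independent, real, stationary, mean zero Gaussian
sequence with autocovariances $\sum_{a\ge d}E\ip{\eg_0}{e_a}\ip{\eg_k}{e_a}$. Treat
the second sample in the same way. The new sequences satisfy \eqref{e:A} and have
exactly the trace autocovariances $\kappa$ and $\kappa^*$. Their terms converge in
mean square to the original ones as $d\to\infty$. So the corresponding forms
$Q^{(d)}$ converge to $Q$ in $L^1$, while $Q^\circ$ does not change. It follows that
$P(Q>x)\le\liminf_dP(Q^{(d)}>x)$. Fatou's lemma, applied to $\phi$ minus an affine
minorant, gives $E\phi(Q)\le\liminf_dE\phi(Q^{(d)})$.
\end{proof}

\section{Proofs of the results of Section~\ref{s:t}}\label{s:pt}

\begin{proof}[{\sc Proof of Theorem \ref{t:hac}}]
Under $H_0$, the statistic $U-c\hat d$ is unchanged if the observations are replaced
by the errors. So (i) is Theorem~\ref{t:tail} with $x=0$.

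For (ii), regard $T$ as a function of a symmetric matrix $B$, through its
eigenvalues. Then $T(B)=\tr B+2s(B)+s(-B)$, where $s(B)$ is the maximum of
$\tr(B\Pi)$ over orthogonal projections $\Pi$ of rank at most two. Hence $T$ is
subadditive. Let $B_U$ and $B_d$ be the matrices $\Sigma^{1/2}A\Sigma^{1/2}$ which
correspond to $U$ and $\hat d$. Since $B_U$ is nonnegative definite of rank at most
one,
\[
T(B_U-cB_d)\le3EU^\circ-cE\hat d^\circ+6c\|B_d\| .
\]
The norm of $\Sigma$ is bounded, by summability. The matrix $(K(|i-j|/h))$ has norm
$O(h)$, and centering changes it by a matrix of rank at most two and norm $O(h)$.
Thus $\|B_d\|=O(h/N+h^*/M)$, and
\[
E\hat c=\sum_{|k|<N}K(|k|/h)(1-|k|/N)\kappa(k)+O(h/N)\to\tau .
\]
Also $NE\|\bar X_N-\mu\|^2\to\tau$. So both $EU^\circ$ and $E\hat d^\circ$ equal
$(M\tau+N\tau^*)/(N+M)+o(1)$. It follows that
$T(\la^\circ)\le(3-c)\min(\tau,\tau^*)+o(1)$.
\end{proof}

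For a Hermitian matrix $C$, let $\sigma(C)$ be the sum of its eigenvalues other than
the two largest. By Ky Fan's maximum principle, $\sigma$ is concave.

\begin{Lemma}\label{l:S}
Suppose \eqref{e:A} holds. Let $\Gamma$ be a linear combination of
$\eta_1,\dots,\eta_L$ with real coefficients. For $g=1,2$, let
$Y_{g1},\dots,Y_{gn_g}$ be such combinations of the errors of sample $g$, where
$n_g\ge3$. Put $C_g=(E\ip{Y_{gj}}{Y_{gk}})_{j,k}$ and $c_g=t_{n_g}^2/n_g$. If
$v_1,v_2\ge0$ satisfy
\begin{equation}\label{e:S}
E\|\Gamma\|^2\le v_1+v_2,\qquad\det C_g\ge v_g^{n_g},\qquad c_g\sigma(C_g)\ge3v_g ,
\end{equation}
then $P\big(\|\Gamma\|^2>\sum_gc_g\sum_j\|Y_{gj}\|^2\big)\le\alpha$.
\end{Lemma}

\begin{proof}
We may assume that $v=v_1+v_2>0$. The approximation \eqref{e:approx} preserves
$E\|\Gamma\|^2$ and the $C_g$, so we may also work in finite dimension. Let $B_0$ and
$B_1$ be the matrices of the two sides of the inequality, as forms in $\zeta$. We add
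unused coordinates to $\zeta$ so that $m>n_1+n_2$.

Put $v_0=E\|\Gamma\|^2$, and let $\nu$ list the eigenvalues of $c_1C_1$ and $c_2C_2$.
By Lemma~\ref{l:maj}, the eigenvalues of $B_0$ are majorized by $(v_0,0,\dots,0)$, and
those of $B_1$ by $\nu$. By Ky Fan's theorem, the eigenvalues of a sum are majorized
by the sum of the ordered eigenvalue vectors. Hence the eigenvalues of $B_0-B_1$ are
majorized by $\la'=(v_0,0,\dots,0,-\nu)$. By \eqref{e:S},
\[
T(\la')\le3v_0-c_1\sigma(C_1)-c_2\sigma(C_2)\le0 .
\]
Let $V_g=\sum_j\nu_{gj}Z_{gj}^2$, where the $\nu_{gj}$ are the eigenvalues of $c_gC_g$
and the $Z_{gj}$ are independent standard normal. Put $S(u)=P(Z^2>u)$. This function
is decreasing and convex. By Lemma~\ref{l:schur}, the probability in question is at
most
\[
ES\Big(\frac{V_1+V_2}v\Big)\le\sum_{g:\,v_g>0}\frac{v_g}v\,ES\Big(\frac{V_g}{v_g}\Big).
\]
We use the formula of Craig (1991) in the form
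\[
S(u)=\frac1\pi\int_1^\infty\frac{e^{-su/2}}{s\sqrt{s-1}}\,ds,\qquad u\ge0 .
\]
(Both sides equal one at zero and have the same derivative.) By \eqref{e:S} and
Minkowski's determinant inequality,
\[
Ee^{-sV_g/(2v_g)}=\det(I+sc_gC_g/v_g)^{-1/2}\le(1+sc_g)^{-n_g/2}.
\]
Therefore $ES(V_g/v_g)\le ES(c_g\chi^2_{n_g})=\alpha$.
\end{proof}

We need two numerical facts. For $\alpha\le0.05$,
\begin{equation}\label{e:tab}
t_n^2(n-2)\ge3n\quad(n\ge3),\qquad t_n^2(n-4)\ge3n\quad(n\ge11).
\end{equation}
Indeed, $t_n$ decreases in $n$ and in $\alpha$. At $\alpha=0.05$ we have
$t_n^2>z^2>3.84$. This proves the first inequality for $n\ge10$ and the second for
$n\ge19$. The remaining cases follow from $t_3^2>10$, $t_4^2>7$, $t_9^2>5.1$,
$t_{12}^2>4.74$ and $t_{18}^2>4.41$.

By Herglotz's theorem, \eqref{e:F} is equivalent to
\begin{equation}\label{e:H}
\kappa(k)=\rho^{|k|}\int_{-\pi}^\pi e^{\ri k\theta}\Lambda(d\theta),
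\end{equation}
where $\Lambda$ is a symmetric measure of total mass $\kappa(0)$.

\begin{proof}[{\sc Proof of Theorem \ref{t:exact}}]
We apply Lemma~\ref{l:S} with $\Gamma=\hat\mu-\hat\mu^*$, and verify its conditions
for the first sample. The second sample is treated identically. If $\kappa(0)=0$, take
$v_1=0$. Otherwise we may assume that $\kappa(0)=1$, because the conditions on each
sample are homogeneous.

Let $R=(\rho^{|j-k|})$ and $\Sigma_1=(\kappa(j-k))$, both of order $N$, and let
$\mathbf1$ be the vector of ones. The inverse of $R$ is given by
\[
(1-\rho^2)\,x^TR^{-1}x=(1-\rho^2)x_1^2+\sum_{i=2}^N(x_i-\rho x_{i-1})^2 .
\]
Put $v_1=(\mathbf1^TR^{-1}\mathbf1)^{-1}=(1+\rho)/N_\rho$. The weights defining
$\hat\mu$ form the vector $w=v_1R^{-1}\mathbf1$. They are positive, and
$|\kappa(k)|\le\rho^{|k|}$, so
\begin{equation}\label{e:var}
E\|\hat\mu-\mu\|^2=w^T\Sigma_1w\le w^TRw=v_1 .
\end{equation}

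The vector $u=v_1^{1/2}R^{-1/2}\mathbf1$ has unit length. Let the columns of $O$ be an
orthonormal basis of its orthogonal complement. Define $Y_1,\dots,Y_{N-1}$ by applying
the matrix $v_1^{1/2}O^TR^{-1/2}$ to $(\eg_1,\dots,\eg_N)$. Since
$R^{-1/2}(I-\mathbf1w^T)=OO^TR^{-1/2}$, we have
\[
\hat v=\frac1{N-1}\sum_{j=1}^{N-1}\|Y_j\|^2,\qquad C_1=v_1O^TJO,\qquad\text{where}\quad
J=R^{-1/2}\Sigma_1R^{-1/2}.
\]
By \eqref{e:var}, $u^TJu=w^T\Sigma_1w/v_1\le1$.

Let $D_\theta$ be the diagonal matrix with entries $e^{\ri j\theta}$. By \eqref{e:H},
\[
J=\int J_\theta\,\Lambda(d\theta),\qquad
J_\theta=R^{-1/2}D_\theta RD_{-\theta}R^{-1/2},
\]
and $\Lambda$ is a probability measure. Each $J_\theta$ is Hermitian and positive
definite, with determinant one. By the concavity of $\log\det$, we get $\det J\ge1$,
which is a case of Oppenheim's inequality. Fischer's inequality gives
$\det J\le(u^TJu)\det(O^TJO)$. Hence
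\begin{equation}\label{e:det}
\det C_1\ge v_1^{N-1}.
\end{equation}

The matrix $J_\theta$ is similar to $P_\theta=R^{-1}D_\theta RD_{-\theta}$. Its inverse
$P_\theta^{-1}=D_\theta R^{-1}D_{-\theta}R$ is similar to $P_{-\theta}$, the complex
conjugate of $P_\theta$. So the ordered eigenvalues $\ell_1\ge\dots\ge\ell_N>0$ of
$J_\theta$ satisfy $\ell_k\ell_{N+1-k}=1$. It follows that
$\sigma(J_\theta)\ge\ell_3+\dots+\ell_{N-2}\ge N-4$. By concavity, $\sigma(J)\ge N-4$.
Passing from $J$ to $O^TJO$ lowers the trace by $u^TJu\le1$ and does not increase the
two largest eigenvalues. Thus $\sigma(C_1)\ge(N-5)v_1$. By \eqref{e:tab} with
$n=N-1\ge11$,
\begin{equation}\label{e:sig}
\frac{t_{N-1}^2}{N-1}\,\sigma(C_1)\ge3v_1 .
\end{equation}

Relations \eqref{e:var}--\eqref{e:sig} and the independence of the samples give
\eqref{e:S}. So the probability of \eqref{e:test1} is at most $\alpha$.

Conversely, let $\eg_i=x_ie_1$, where $\{x_i\}$ is a scalar autoregression with
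coefficient $\rho$ and unit variance. Then $J=I$, so $\|\hat\mu-\mu\|^2/\hat v$ is the
square of a Student variable with $N-1$ degrees of freedom. Multiply the errors of the
second sample by a factor tending to zero. The probability of \eqref{e:test1} then
tends to $\alpha$.
\end{proof}

\begin{proof}[{\sc Proof of Theorem \ref{t:opt}}]
Put $\ell(x)=1+\rho^2-2\rho x$ and
\[
g(\omega)=\ell(\cos\omega)\sum_k\kappa(k)e^{\ri k\omega}.
\]
Then $g/(2\pi)$ is the spectral density of $x_{i+1}-\rho x_i$, and
$g(0)=(1-\rho)^2\tau$. We first show that, for a constant $K_\rho$ which depends only
on $\rho$,
\begin{equation}\label{e:g}
\begin{gathered}
NE\|\bar X_N-\mu\|^2\le\beta_N\tau,\\
g(0)\le g(\omega)\le g(0)\{1+K_\rho(1-\cos\omega)\}.
\end{gathered}
\end{equation}
These inequalities are linear in $\kappa$. By \eqref{e:H}, it suffices to consider
$\kappa(k)=\rho^{|k|}\cos k\theta$. Put $\psi=\rho e^{\ri\theta}$. Then
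$\tau=(1-\rho^2)/|1-\psi|^2$, and
\[
NE\|\bar X_N-\mu\|^2=\tau-\frac2N\operatorname{Re}\frac{\psi(1-\psi^N)}{(1-\psi)^2}
\le\tau+\frac{2\rho(1+\rho)}{N|1-\psi|^2}=\beta_N\tau .
\]
By the convexity of $1/\ell$ on $[-1,1]$,
\[
\sum_k\kappa(k)e^{\ri k\omega}
=\frac{1-\rho^2}2\Big\{\frac1{\ell(\cos(\omega-\theta))}+\frac1{\ell(\cos(\omega+\theta))}\Big\}
\ge\frac{1-\rho^2}{\ell(\cos\omega\cos\theta)} .
\]
For $x,y\in[-1,1]$, we have
\[
\ell(x)\ell(y)-\ell(1)\ell(xy)=2\rho(1+\rho^2)(1-x)(1-y)\ge0 .
\]
Therefore $g(\omega)\ge(1-\rho^2)\ell(1)/\ell(\cos\theta)=g(0)$. Finally,
$g(\omega)/g(0)$ is a smooth periodic function of $(\omega,\theta)$ which is even in
$\omega$. Taylor's formula gives the upper bound, and \eqref{e:g} is proven.

(i) The vectors $s_1,\dots,s_n$ are orthonormal and orthogonal to the constants, so the
$W_j$ do not depend on $\mu$. By \eqref{e:g} and Parseval's identity, the matrix
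$C=(E\ip{W_j}{W_k})$ satisfies
\begin{equation}\label{e:CW}
g(0)I\le C\le(1+2K_\rho)g(0)I .
\end{equation}
Take $\Gamma=\bar X_N-\bar X_M^*$, $v_1=\beta_N\tau/N$ and
$Y_{1j}=(\beta_N/N)^{1/2}W_j/(1-\rho)$, and similarly for the second sample. Then
$C_g\ge v_gI$. Together with \eqref{e:g} and \eqref{e:tab}, this gives \eqref{e:S}, and
Lemma~\ref{l:S} applies.

(ii) Let all the errors be independent standard normal multiples of $e_1$. Both
sequences then belong to $\cF_\rho$, with $\tau=\tau^*=1$. Put
$a=\delta(1/N+1/M)^{-1/2}$. Consider testing $\mu=\mu^*=0$ against the equal mixture of
the two alternatives $(\mu,\mu^*)=\pm(ae_1/N,-ae_1/M)$. Both have separation $\delta$.
The likelihood ratio is an increasing function of $\|\bar X_N-\bar X_M^*\|$. By the
Neyman--Pearson lemma, the average power of a level $\alpha$ test at these two
alternatives is at most $P(|Z+\delta|>z)$.

(iii) Extend $s_j$ by zero outside $1\le i\le N-1$. By \eqref{e:g} and Parseval's
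identity, for $j\le n$,
\[
0\le E\|W_j\|^2-g(0)\le\frac{K_\rho g(0)}2\sum_i\{s_j(i+1)-s_j(i)\}^2
\le K_\rho g(0)\Big\{\frac{\pi^2n^2}{(N-1)^2}+\frac2{N-1}\Big\}.
\]
By Theorem~\ref{t:cx}, the variance of $\hat\tau$ is at most that of its scalar
counterpart. By \eqref{e:CW}, the latter is at most $2(1+2K_\rho)^2\tau^2/n$. Put
$s^2=\tau/N+\tau^*/M$. It follows that the right hand side of \eqref{e:test2}, divided
by $s^2$, converges to $z^2$ in probability, uniformly over the class.

Projecting onto the direction of $\mu-\mu^*$, we get
$\|\bar X_N-\bar X_M^*\|/s\ge|\delta'+\varsigma Z|$. Here $\delta'\ge\delta$ and, by
\eqref{e:g}, $0\le\varsigma^2\le\max(\beta_N,\beta_M)\to1$. The probability that
$|\delta'+\varsigma Z|$ is below a given constant does not increase with $\delta'$.
Since $\delta>z$, continuity shows that the upper limit of the largest acceptance
probability is at most
\[
\sup_{0<\varsigma\le1}P(|\delta+\varsigma Z|\le z).
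\]
The derivative of this probability in $\varsigma$ is nonnegative if and only if
\[
e^{2\delta z/\varsigma^2}\ge1+\frac{2z}{\delta-z} .
\]
For $\varsigma\le1$ and $\delta\ge z+0.01$, this follows from $e^{2z^2}>1+200z$, which
holds because $z>1.95$. So the supremum equals $P(|\delta+Z|\le z)$. Together with (i)
and (ii), this proves (iii).
\end{proof}

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{0pt}}
\item Andrews, D. W. K. and Monahan, J. C. (1992). An improved heteroskedasticity and
autocorrelation consistent covariance matrix estimator. \emph{Econometrica} 60, 953--966.
\item Bakirov, N. K. and Sz\'ekely, G. J. (2006). Student's $t$-test for Gaussian scale
mixtures. \emph{J. Math. Sci.} 139, 6497--6505.
\item Banerjee, S. (1961). On confidence interval for two-means problem based on separate
estimates of variances and tabulated values of $t$-table. \emph{Sankhy\=a A} 23, 359--378.
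\item Bock, M. E., Diaconis, P., Huffer, F. W. and Perlman, M. D. (1987). Inequalities for
linear combinations of gamma random variables. \emph{Canad. J. Statist.} 15, 387--395.
\item Bosq, D. (2000). \emph{Linear Processes in Function Spaces}. Springer.
\item Craig, J. W. (1991). A new, simple and exact result for calculating the probability
of error for two-dimensional signal constellations. \emph{Proc. IEEE MILCOM}, 571--575.
\item Dette, H., Kokot, K. and Volgushev, S. (2020). Testing relevant hypotheses in
functional time series via self-normalization. \emph{J. R. Stat. Soc. B} 82, 629--660.
\item Dou, L. (2024). Optimal HAR inference. \emph{Quant. Econ.} 15, 1107--1149.
\item Dufour, J.-M. (1990). Exact tests and confidence sets in linear regressions with
autocorrelated errors. \emph{Econometrica} 58, 475--494.
\item Gurvits, L. and Barnum, H. (2002). Largest separable balls around the maximally
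mixed bipartite quantum state. \emph{Phys. Rev. A} 66, 062311.
\item Hallman, E. (2024). Extremal bounds for Gaussian trace estimation. arXiv:2411.15454.
\item Hiroshima, T. (2003). Majorization criterion for distillability of a bipartite
quantum state. \emph{Phys. Rev. Lett.} 91, 057902.
\item H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data.
\emph{Ann. Statist.} 38, 1845--1884.
\item Horv\'ath, L., Kokoszka, P. and Reeder, R. (2013). Estimation of the mean of
functional time series and a two sample problem. \emph{J. R. Stat. Soc. B} 75, 103--122.
arXiv:1105.0019.
\item Ibragimov, R. and M\"uller, U. K. (2016). Inference with few heterogeneous clusters.
\emph{Rev. Econ. Stat.} 98, 83--96.
\item Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). \emph{Inequalities: Theory of
Majorization and Its Applications}, 2nd ed. Springer.
\item M\"uller, U. K. (2014). HAC corrections for strongly autocorrelated time series.
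\emph{J. Bus. Econom. Statist.} 32, 311--322.
\item Nielsen, M. A. and Kempe, J. (2001). Separable states are more disordered globally
than locally. \emph{Phys. Rev. Lett.} 86, 5184--5187.
\item Pilavakis, D., Paparoditis, E. and Sapatinas, T. (2019). Moving block and tapered
block bootstrap for functional time series with an application to the $K$-sample mean
problem. \emph{Bernoulli} 25, 3496--3526.
\item P\"otscher, B. M. and Preinerstorfer, D. (2018). Controlling the size of
autocorrelation robust tests. \emph{J. Econometrics} 207, 406--431.
\item Prais, S. J. and Winsten, C. B. (1954). Trend estimators and serial correlation.
Cowles Commission Discussion Paper 383.
\item Preinerstorfer, D. and P\"otscher, B. M. (2016). On size and power of
heteroskedasticity and autocorrelation robust tests. \emph{Econometric Theory} 32, 261--358.
\item Sz\'ekely, G. J. and Bakirov, N. K. (2003). Extremal probabilities for Gaussian
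quadratic forms. \emph{Probab. Theory Related Fields} 126, 184--202.
\item Sz.-Nagy, B. (1953). Sur les contractions de l'espace de Hilbert. \emph{Acta Sci.
Math. (Szeged)} 15, 87--92.
\item Wang, P. (2026). A covariance-weighted $F$-type test for the high-dimensional
two-sample Behrens--Fisher problem. arXiv:2612.01697.
\item Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of
class $L$. \emph{Ann. Probab.} 6, 523--531.
\item Zhang, Y. and Shao, X. (2026). Hypothesis testing for a functional parameter via
self-normalization. arXiv:2606.00887.
\end{list}

\end{document}
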